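# What Is a Source Worth? Exact Limits of Transfer by Federated Gradient Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Gradient Projection (FedGP) helps a data-poor target client by projecting its update onto the updates of source clients, with a weight $\beta$. Its error analysis concerns one update, at a parameter independent of the target sample. We determine what the rule can gain over a whole training run. For noiseless isotropic regression with $n$ target samples in dimension $m>n$, locally solved target updates and small server steps, we find the exact smallest risk over all convex sources, weight schedules and stopping times. Even sources designed with knowledge of the true parameter multiply the target sample size by at most $(1+\beta)/(1-\beta)$, and this constant is sharp. A source identical to the target distribution is not optimal. In logistic regression, noisy sources are forgotten altogether: FedGP converges in direction to the maximum-margin classifier of the target sample alone.

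## 1 Introduction

In Federated Domain Adaptation (FDA), source clients with abundant data help to train a model for a target client with little data. Jiang, Zhang and Koyejo (2024) proposed two aggregation rules for this setting. FedDA averages the source and target gradients. FedGP replaces each source gradient by the positive projection of the target gradient onto it, which discards conflicting sources.

They compare the rules through the *Delta error*, the mean squared error of the aggregated gradient at a parameter independent of the target sample. If the source equals the target distribution, their Theorems 4.2 and 4.4 give both rules about $(1-\beta)^2$ times the target variance. At the default $\beta=1/2$, this is the effect of quadrupling the target sample.

Training, however, reuses one sample in every round. The iterate absorbs the sampling noise, and the source gradients are then evaluated at that iterate. Moreover, FedGP stops wherever the target gradient vanishes, whatever the sources report. This leads to our question:

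<p align="center"><i>Over a whole training run, how many target samples can the sources be worth to FedGP?</i></p>

The upper bound is the difficult part. FedGP normalizes source gradients, so their directions can change arbitrarily fast. A source can also read information about the target sample from the iterate. We show that convexity prevents sources from exploiting this, and we compute exactly what gain remains.

**Summary of Contributions.**

- We find the optimal regression risk of FedGP over all convex sources, weights at most $\beta$ and stopping times (Theorem 3.1). At $\beta=1/2$ the sources at most triple the sample, and vanishing risk requires $n/m\ge 8/9$.
- We prove a bound of the same order when the target sends ordinary gradients of a Gaussian design (Theorem 3.2). We also solve the dynamics exactly for a perfect source (Proposition 3.3).
- We show that in logistic regression, noisy sources move the model by a finite total distance and have no effect on the limiting classifier (Theorem 4.1).

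## 2 The Problem of Transfer by Gradient Projection

**Notation.** Parameters lie in $\mathbb R^m$. The target client computes $\hat g_T(\theta)$ from $n$ samples, and source $i\in[N]$ reports $g_i(\theta)$. Write $x_+=\max\{x,0\}$. Let $\mathrm{Proj}_+(g\,|\,h)=\langle g,h\rangle_+h/\|h\|^2$, with value $0$ if $h=0$.

**Definition 2.1 (FedGP).** Given a step size $\mu$ and weights $\beta_{t,i}\in[0,1]$,

$$\theta^{t+1}=\theta^t-\frac{\mu}{N}\sum_{i=1}^N\Big[(1-\beta_{t,i})\,\hat g_T(\theta^t)+\beta_{t,i}\,\mathrm{Proj}_+\big(\hat g_T(\theta^t)\,\big|\,g_i(\theta^t)\big)\Big].$$

The weights may depend on all the data, as they do under auto-weighting. Their average over $i$ is $\bar\beta_t$.

**Assumption 2.2 (Convex sources).** Each $g_i$ is chosen independently of the target sample, is continuous, and is monotone: $\langle g_i(\theta)-g_i(\theta'),\theta-\theta'\rangle\ge0$.

Gradients of differentiable convex losses qualify. So do the updates produced by any fixed number of local gradient steps on a convex $L$-smooth loss with step size at most $2/L$, because the local training map is nonexpansive. The sources may depend on the true target parameter.

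### 2.1 Related Work

**Target-guided aggregation.** Filtering updates against a trusted gradient also appears in Du et al. (2018), Zeno++ (Xie et al., 2020) and FLTrust (Cao et al., 2021). Driss et al. (2026) study target-guided data weighting in stylized regression models. Boudou et al. (2026) show that only positively affine aggregation rules always preserve monotonicity, so the usual contraction arguments are unavailable for FedGP. We know of no earlier characterization of its limiting classifier or attainable risk.

**Implicit bias.** Gradient descent on separable data converges in direction to the maximum-margin classifier (Soudry et al., 2018). Theorem 4.1 adapts the smoothed-margin technique of Lyu and Li (2020). Up to a change of time, the flow in Proposition 3.3 is the end-to-end flow of a deep linear network (Arora et al., 2018) of formal depth $1/(1-\beta)$, centered at the true parameter.

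**Tools.** A preconditioner of bounded condition number confines a step to a circular cone (Knyazev and Lashuk, 2007). That cone underlies the bound for unrestricted sources in Theorem 3.1(iii). For convex sources, we follow the iterate with a point that has a short description. This construction uses a monotone-operator version of the ball-proximal step of Gruntkowska et al. (2025), and counts steps as in the perceptron bound. Related uses of data-independent reference paths and of covers of trajectories appear in Amir et al. (2022) and Park et al. (2022).

## 3 The Worth of a Source in Regression

**Additional Notation and Setting.** Let $\|\theta^*\|=1$ and $\theta^0=0$. The target observes $X$ and $X\theta^*$, where $X\in\mathbb R^{n\times m}$ has i.i.d. standard Gaussian entries and $r=n/m<1$. The population risk is $\|\theta-\theta^*\|^2$. Let $P$ be the projection onto the row space of $X$, and let $P^\perp=I-P$.

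If the target runs local gradient descent to convergence, its update is

$$\hat g_T(\theta)=P(\theta-\theta^*).\tag{1}$$

This is also the ordinary least-squares gradient for a uniformly random design with orthonormal rows. Target-only training has expected limiting risk $1-n/m$. We therefore say that a method with risk $R$ is *worth* $m(1-R)$ samples.

Fix $\beta\in(0,1)$ and $\delta\in(0,1)$, and put

$$b=\frac{\beta}{1-\beta},\qquad \mathcal E=\sqrt\mu+\Big(\frac{\log((N+2)/\delta)}{m}\Big)^{1/6}.$$

In this section and its proofs, $C$ denotes constants that depend only on $\beta$. Define

$$R_\beta(r)=\begin{cases}\dfrac{1-r}{(1+br)^2}, & r\le\dfrac{1-\beta}{2-\beta},\\[3mm] \Big(\sqrt{1-r}-\dfrac{\beta\sqrt r}{2\sqrt{1-\beta}}\Big)_+^2, & r\ge\dfrac{1-\beta}{2-\beta}.\end{cases}$$

**Theorem 3.1 (Exact limit of transfer).** *Consider FedGP with the target update (1) and $0<\mu\le1$.*

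*(i) Under Assumption 2.2, with probability at least $1-\delta$, all weight sequences in $[0,\beta]$ and all rounds $t$ satisfy*

$$\|\theta^t-\theta^*\|^2\ \ge\ R_\beta(r)-C\mathcal E/\sqrt r .$$

*(ii) Fix $r\in(0,1)$ and $\eta>0$. For every sufficiently small $\mu$ there is one convex $C^1$ source loss, independent of $X$, with the following property. With probability tending to one as $m\to\infty$ and $n/m\to r$, FedGP with constant weight $\beta$ converges to a point of risk at most $R_\beta(r)+\eta$.*

*(iii) If the sources need not be convex, (i) and (ii) hold with the second expression for $R_\beta(r)$ used for all $r$.*

**Interpretation.** For small steps and $\log N=o(m)$, $R_\beta(r)$ is exactly the best that FedGP can do. Appendix A.3 checks that

$$1-R_\beta(r)\le\frac{1+\beta}{1-\beta}\,r,\tag{2}$$

and the ratio of the two sides tends to one as $r\to0$. Thus all sources together multiply the sample size by at most $(1+\beta)/(1-\beta)$. Vanishing risk is attainable exactly when $r\ge4(1-\beta)/(2-\beta)^2$.

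The bound also constrains auto-weighting. To reach risk $1/2$, a scheme must allow weights with $1-\beta\le4n/m$.

Convexity matters precisely below the transition $r=(1-\beta)/(2-\beta)$. As $r\to0$, convex sources reduce the risk by order $r$, whereas a non-convex source can reduce it by order $\sqrt r$.

The reason is as follows. A vector chosen without seeing $X$ has a fraction $r$ of its squared norm in the row space. Target steps move the error $\theta^*-\theta^t$ away from this balance, and convex sources cannot amplify the imbalance. This forces the average squared cosine between the target update and the accepted source updates to be at most about $r$.

The next result shows that the order of the bound does not depend on local training.

**Theorem 3.2 (Ordinary gradients).** *Let $\hat g_T(\theta)=\frac1mX^\top X(\theta-\theta^*)$ and $\mu\le(1-\beta)/4$. Under Assumption 2.2, with probability at least $1-\delta-2e^{-n/2}$, all weight sequences in $[0,\beta]$ and all rounds satisfy*

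$$\|\theta^t-\theta^*\|^2\ge1-\frac{200\,r}{1-\beta}-C\sqrt{\mathcal E}.$$

One might expect the best source to be the target population itself. That case can be solved for every design.

**Proposition 3.3 (Perfect source).** *Let $\hat g_T(\theta)=H(\theta-\theta^*)$ for any $H\succeq0$, and let $g_1(\theta)=\theta-\theta^*$ be the only source. Let $\theta(t)$ be the continuous-time FedGP flow with weight $\beta$, and let $\theta_T(t)$ be the target-only gradient flow, both started at $0$. Then*

$$\|\theta(t)-\theta^*\|^2=\Big(\|\theta_T((1-\beta)t)-\theta^*\|^2\Big)^{1/(1-\beta)}.$$

**Interpretation.** With either of our target updates, the limiting risk tends to $(1-r)^{1/(1-\beta)}$ in high dimension. For small $r$, a perfect source multiplies the sample by $1/(1-\beta)$, which is less than the optimum in (2). With the same source, the FedDA flow has error at most $e^{-\beta t}$ for every $n$. Two rules with almost the same Delta error can thus have limiting risks near $1$ and equal to $0$.

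| Limiting risk, $\beta=1/2$ | $r=0.05$ | $r=0.2$ | $r=0.5$ | $r=0.8$ |
|---|---|---|---|---|
| Target only | 0.950 | 0.800 | 0.500 | 0.200 |
| FedGP, perfect source | 0.903 | 0.640 | 0.250 | 0.040 |
| FedGP, best convex sources | 0.862 | 0.556 | 0.209 | 0.017 |
| FedGP, best arbitrary sources | 0.802 | 0.542 | 0.209 | 0.017 |
| FedDA, perfect source | 0 | 0 | 0 | 0 |

*Table 1: Values of the formulas above, in the limit of high dimension and small steps.*

## 4 The Worth of a Source in Classification

Write a labeled example as $z=yx$ with $\|z\|\le1$, and use the logistic loss $\log(1+e^{-\langle z,\theta\rangle})$. Assume that the target sample $z_1,\dots,z_n$ is separable, with maximum margin $\gamma>0$ attained by the unit vector $\bar u$. Let $\hat\ell$ be its average loss and $\hat g_T=\nabla\hat\ell$.

Source $i$ reports the gradient of its expected logistic loss $\ell_i$. We call it *noisy* if every $u\ne0$ has $\langle z,u\rangle<0$ with positive probability under its distribution. This holds whenever the covariates span $\mathbb R^m$ and both labels have positive conditional probability.

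**Theorem 4.1 (FedGP forgets noisy sources).** *Let every source be noisy and let $0<\mu\le1$. Take any initialization and any weights in $[0,1]$. Suppose that $\hat\ell(\theta^t)\to0$, which holds whenever $\sum_t(1-\bar\beta_t)=\infty$. Then*

$$\sum_{t}\sum_{i}\beta_{t,i}\big\|\mathrm{Proj}_+(\hat g_T(\theta^t)\,|\,g_i(\theta^t))\big\|<\infty,\qquad\|\theta^t\|\to\infty,\qquad\frac{\theta^t}{\|\theta^t\|}\to\bar u .$$

**Interpretation.** The limiting classifier is the one the target would have found alone. This holds for a perfect source, after pre-training on the sources, and under any auto-weighting that fits the target sample.

The cause is overconfidence. As the parameter grows, each noisy source asks to shrink it while the target asks to enlarge it. The filter treats this as a conflict, so the information in the source gradient is lost. In this model, any benefit of FedGP comes from stopping early.

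## 5 Conclusion

At the default weight, the Delta error suggests that a perfect source quadruples the target sample. Over a training run with scarce data, the factor in our regression model is two for a perfect source and three for the best convex sources. In classification, the sources have no effect on the limiting classifier.

The exact regression curve assumes noiseless labels, the update (1) and small server steps. Label noise, large steps, and the layer-wise projections on deep networks used in the experiments of Jiang et al. remain open.

## References

- I. Amir, R. Livni, N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. NeurIPS, 2022.
- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
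- X. Cao, M. Fang, J. Liu, N. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
- H. Driss et al. High-value training data from noisy, diverse sources. arXiv:2610.30421, 2026.
- Y. Du et al. Adapting auxiliary losses using gradient similarity. arXiv:1812.02224, 2018.
- K. Gruntkowska, H. Li, A. Rane, P. Richtárik. The ball-proximal ("broximal") point method. arXiv:2502.02002, 2025.
- E. Jiang, Y. J. Zhang, S. Koyejo. Principled federated domain adaptation: gradient projection and auto-weighting. ICLR, 2024.
- A. Knyazev, I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 2007.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
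- S. Park, U. Şimşekli, M. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. arXiv:2209.08951, 2022.
- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- C. Xie, S. Koyejo, I. Gupta. Zeno++: robust fully asynchronous SGD. ICML, 2020.

## A Supplementary Theoretical Results

### A.1 Decomposition of a Step

If $\hat g_T(\theta^t)=0$, the iterates never move again, so we consider only earlier rounds. Abbreviate $\hat g_t=\hat g_T(\theta^t)$ and set

$$p_t=-\frac{\hat g_t}{\|\hat g_t\|},\qquad s_{t,i}=-\frac{g_i(\theta^t)}{\|g_i(\theta^t)\|},\qquad c_{t,i}=\langle p_t,s_{t,i}\rangle_+,$$

with $s_{t,i}=0$ if $g_i(\theta^t)=0$. The step is

$$d_t=\theta^{t+1}-\theta^t=a_tp_t+\sum_iw_{t,i}c_{t,i}s_{t,i},\qquad a_t=\mu(1-\bar\beta_t)\|\hat g_t\|,\quad w_{t,i}=\frac{\mu\beta_{t,i}\|\hat g_t\|}{N}.$$

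Put $\lambda_t=a_t+\sum_iw_{t,i}c_{t,i}$ and $q_t=\sum_iw_{t,i}c_{t,i}^2$. Since $a_t+\sum_iw_{t,i}=\mu\|\hat g_t\|$, Cauchy–Schwarz gives

$$\langle p_t,d_t\rangle=a_t+q_t,\qquad\|d_t\|\le\lambda_t\le\mu\|\hat g_t\|,\qquad\lambda_t^2\le\mu\|\hat g_t\|(a_t+q_t).\tag{3}$$

If the weights are at most $\beta$, then $\sum_iw_{t,i}\le ba_t$, and hence $\lambda_t\le(1+b)a_t$.

Let $A_t=\sum_{u<t}a_u$ and $Q_t=\sum_{u<t}q_u$. In regression, let $e^t=\theta^*-\theta^t$. We also use the following consequence of the AM–GM inequality:

$$\|x+d\|\le\|x\|+\frac{\langle x,d\rangle}{\|x\|}+\frac{\|d\|^2}{2\|x\|}\qquad(x\ne0).\tag{4}$$

### A.2 Convex Sources Cannot Amplify Imbalance

We may assume $\mathcal E\le1$, since otherwise the lower bounds are trivial. Define the *imbalance*

$$\Phi(v)=\sqrt r\,\|P^\perp v\|-\sqrt{1-r}\,\|Pv\|.$$

It is 1-Lipschitz by Cauchy–Schwarz.

We use the standard concentration bound for a uniformly random subspace (Vershynin, 2018, Lemma 5.3.2), applied to $P$ and $P^\perp$. There is an absolute $c>0$ such that, for a fixed unit vector $v$ and any $\xi>0$, with probability at least $1-4e^{-cm\xi^2}$,

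$$\big|\|Pv\|-\sqrt r\big|\le\xi\quad\text{and}\quad\big|\|P^\perp v\|-\sqrt{1-r}\big|\le\xi.\tag{5}$$

**Lemma A.1.** *Under Assumption 2.2, the following holds with probability at least $1-\delta$. First, (5) holds for $v=\theta^*$ with $\xi=C\mathcal E$. Second, consider any run with weights in $[0,\beta]$ such that $A_t\le2$ and $\lambda_t\le2\mu$ for all $t$. Then*

$$\Phi(e^t)\le A_t+C\mathcal E.$$

*If the target update is (1), then moreover*

$$\Phi(e^t)\le\sqrt{1-r}\,A_t+C\mathcal E.$$

*Proof.* Let $h=\log((N+2)/\delta)$ and $\rho=(h/m)^{1/3}\le1$.

**Moves.** For $\zeta\in\mathbb R^m$, let $B$ be the closed ball of radius $\rho$ about $\zeta$, and let $\Pi_B$ be the projection onto it. By Brouwer's theorem, $z\mapsto\Pi_B(z-g_i(z))$ has a fixed point in $B$. Choose one and call it $M_i\zeta$. This point $z$ minimizes the linear function $\langle g_i(z),\cdot\rangle$ on $B$. Hence, if $g_i(z)\ne0$,

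$$\zeta-z=\rho\,g_i(z)/\|g_i(z)\|.\tag{6}$$

Also set $M_0\zeta=\zeta+\rho(\theta^*-\zeta)/\|\theta^*-\zeta\|$, with $M_0\theta^*=\theta^*$. None of these $N+1$ maps depends on $X$.

**Tracking.** Start a point $\zeta$ at $0$. At round $t$, keep applying any move that lowers $\|\theta^t-\zeta\|^2$ by at least $\rho^2$, until no such move exists. Call the result $\zeta^t$, and let $k_t$ be the total number of moves made so far. Put $\eta^t=\theta^t-\zeta^t$ and $v^t=\theta^*-\zeta^t$, so that $e^t=v^t-\eta^t$. We claim that

$$\langle s_{t,i},\eta^t\rangle\le\rho\quad(i\in[N]),\qquad\langle v^t,\eta^t\rangle\le\rho\|v^t\|.\tag{7}$$

If the second inequality failed, $M_0$ would be an available move.

For the first, let $z=M_i\zeta^t$. If $\langle g_i(z),z-\theta^t\rangle>0$, then (6) gives $\|\zeta^t-\theta^t\|^2\ge\rho^2+\|z-\theta^t\|^2$, so $M_i$ would be available. Therefore, by monotonicity,

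$$\langle g_i(\theta^t),z-\theta^t\rangle\le\langle g_i(z),z-\theta^t\rangle\le0.$$

This says $\langle s_{t,i},\theta^t-z\rangle\le0$. Since $\|z-\zeta^t\|\le\rho$, the claim follows.

**A potential.** Let $V_t=\|\eta^t\|^2+k_t\rho^2$, so $V_0=0$. Moves do not increase this quantity. Suppose that for some $\kappa\ge0$,

$$\langle p_t,\eta^t\rangle\le\kappa\|\eta^t\|+\rho\quad\text{for all }t.\tag{8}$$

Expanding $\|\eta^t+d_t\|^2$ and using (7) and $\lambda_t\le2\mu$ gives

$$V_{t+1}\le V_t+2\kappa a_t\sqrt{V_t}+2(\rho+\mu)\lambda_t.$$

By induction, and because $\sum_u\lambda_u\le2(1+b)$,

$$\sqrt{V_t}\le\kappa A_t+\Big(2(\rho+\mu)\sum_{u<t}\lambda_u\Big)^{1/2}\le\kappa A_t+C\mathcal E.\tag{9}$$

**Concentration.** Inequality (8) always holds with $\kappa=1$. So $V_t\le C$ and $k_t\le K:=\lceil C/\rho^2\rceil$. Every $\zeta^t$ therefore lies in the set of points reachable from $0$ by at most $K$ moves. This set is independent of $X$ and has at most $(N+2)^K$ elements.

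By a union bound, with probability at least $1-\delta$, (5) holds for the direction of $\theta^*-\zeta$ for every $\zeta\ne\theta^*$ in the set, with

$$\xi=C\sqrt{h/m}\,/\rho\le C\mathcal E.$$

The set contains $0$, which gives the assertion about $\theta^*$. Also $\|v^t\|\le1+\sum_u\lambda_u+\|\eta^t\|\le C$, so $\Phi(v^t)\le C\mathcal E$. Hence

$$\Phi(e^t)\le\|\eta^t\|+C\mathcal E.\tag{10}$$

Together with (9) for $\kappa=1$, this proves the first bound.

**The sharp constant.** Under (1), $p_t$ is the gradient at $e^t$ of the convex function $v\mapsto\|Pv\|$. A subgradient at $v^t$ is $p'=Pv^t/\|Pv^t\|$, or $p'=0$ if $Pv^t=0$. Since $v^t-e^t=\eta^t$, monotonicity of subgradients gives $\langle p_t,\eta^t\rangle\le\langle p',\eta^t\rangle$.

If $p'\ne0$, its component along $v^t$ lies in $[0,1]$. Its component orthogonal to $v^t$ has norm $\|P^\perp v^t\|/\|v^t\|\le\sqrt{1-r}+\xi$. By the second inequality in (7), condition (8) therefore holds with $\kappa=\sqrt{1-r}+\xi$. Now (9) and (10) give the second bound. ∎

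### A.3 Proof of Theorem 3.1

Let $\sin\phi=\sqrt r$ with $\phi\in(0,\pi/2)$. On $[0,\pi/2]$, define

$$F(\psi)=\frac{b\sin\psi\cos\psi}{1+b\sin^2\psi},\qquad\text{so that}\qquad F'(\psi)=\frac{b\,(\cos^2\psi-(1+b)\sin^2\psi)}{(1+b\sin^2\psi)^2}\le b.$$

Thus $F$ increases until $\sin^2\psi=(1-\beta)/(2-\beta)$, where it equals $\beta/(2\sqrt{1-\beta})$, and then decreases. With $F^*=\max_{[0,\phi]}F$, substitution gives

$$R_\beta(r)=(\cos\phi-F^*\sin\phi)_+^2 .$$

Since $F^*\le b\tan\phi$, and $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, we obtain $R_\beta(r)\ge1-r-2br$. This is (2).

**Part (i).** Under (1), $\|\hat g_t\|=\|Pe^t\|$ and $\|Pe^{t+1}\|\le\|Pe^t-d_t\|$. By (3) and (4),

$$\|Pe^{t+1}\|\le\|Pe^t\|-(1-\mu/2)(a_t+q_t).$$

So $A_t+Q_t\le2$ and $\lambda_t\le\mu$, and Lemma A.1 applies. Fix $t\ge1$ and write $A=A_t$, $Q=Q_t$. Summing the last display gives

$$\|Pe^t\|\le\|P\theta^*\|-(A+Q)+\mu.\tag{11}$$

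Next, $P^\perp p_u=0$, and $\|P^\perp s_{u,i}\|\le(1-c_{u,i}^2)^{1/2}$ whenever $c_{u,i}>0$. Cauchy–Schwarz and $\sum_{u<t}\sum_iw_{u,i}\le bA$ give

$$\|P^\perp e^t\|\ge\|P^\perp\theta^*\|-Y,\qquad Y=\sqrt{Q(bA-Q)}.\tag{12}$$

Define $\psi\in[0,\pi/2]$ by $Q=bA\sin^2\psi$. Then $Y=bA\sin\psi\cos\psi=(A+Q)F(\psi)$.

Since $|\Phi(\theta^*)|\le C\mathcal E$, inequalities (11) and (12) imply

$$\Phi(e^t)\ge\sqrt{1-r}\,(A+Q)-\sqrt r\,Y-C\mathcal E.$$

Compare this with the second bound of Lemma A.1. The terms in $A$ cancel, leaving

$$bA\sin\psi\,\sin(\psi-\phi)=\sqrt{1-r}\,Q-\sqrt r\,Y\le C\mathcal E.$$

If $\psi>\phi$, then $\sin\psi\ge\sqrt r$. So in all cases $bA(\psi-\phi)_+\le C\mathcal E/\sqrt r$.

We also have $F(\psi)\le F^*+b(\psi-\phi)_+$ and $A+Q\le(1+b)A$, and (11) gives $A+Q\le\sqrt r+C\mathcal E$. Therefore

$$Y\le\sqrt r\,F^*+C\mathcal E/\sqrt r.$$

By (12), $\|e^t\|\ge\sqrt{R_\beta(r)}-C\mathcal E/\sqrt r$. Squaring proves (i). The case $t=0$ is immediate.

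**Part (ii).** Choose $\psi\in(0,\phi]$ with $F(\psi)<\cot\phi$, and put $\vartheta=\phi-\psi$. Let $\theta_\perp$ be the component of $\theta$ orthogonal to $\theta^*$. Take the source loss

$$\ell_S(\theta)=-\cos\vartheta\,\langle\theta^*,\theta\rangle+\sin\vartheta\;J(\|\theta_\perp\|),$$

where $J'(x)=\min\{x/\varsigma,1\}$ and $\varsigma=\tfrac12\mu(1-\beta)\sqrt{r(1-r)}$. This loss is convex and $C^1$.

Define $\hat\phi$ by $\sin\hat\phi=\|P\theta^*\|$. By (5), $\hat\phi\to\phi$ in probability. Let $p$ and $p'$ be the unit vectors along $P\theta^*$ and $P^\perp\theta^*$. For a unit vector $\nu\perp\theta^*$,

$$p=\sin\hat\phi\;\theta^*+\cos\hat\phi\;\nu,\qquad p'=\cos\hat\phi\;\theta^*-\sin\hat\phi\;\nu.$$

All iterates stay in this plane. In each round, $\langle p,e^t\rangle$ is multiplied by a factor in $[1-\mu,\,1-\mu(1-\beta)]$. For $\mu<1$ it therefore stays positive and tends to zero.

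The first step has length at most $\mu$. Its $\nu$-component is $\mu(1-\beta)\sin\hat\phi\cos\hat\phi$, which is at least $\varsigma$ with probability tending to one. Whenever $\langle\nu,\theta^t\rangle\ge\varsigma$, the source direction is

$$s_{t,1}=\cos\vartheta\;\theta^*-\sin\vartheta\;\nu=\sin\hat\psi\;p+\cos\hat\psi\;p',\qquad\hat\psi=\hat\phi-\vartheta.$$

The step is then a positive multiple of $p+F(\hat\psi)p'$. This vector has $\nu$-component $\cos\hat\phi-F(\hat\psi)\sin\hat\phi$, which is positive with probability tending to one. So $\langle\nu,\theta^t\rangle\ge\varsigma$ persists, and all later steps have this form. It follows that

$$e^t\to\big(\cos\hat\phi-F(\hat\psi)\sin\hat\phi+O(\mu)\big)\,p'.$$

The infimum of $(\cos\phi-F(\psi)\sin\phi)^2$ over the admissible $\psi$ is $R_\beta(r)$. This proves (ii).

**Part (iii).** Inequalities (11) and (12) use no assumption on the sources. Bound $Y$ by $(A+Q)\max_{[0,\pi/2]}F$ and apply (5) to $\theta^*$. This gives the lower bound. For attainment, repeat part (ii) with any $\psi\in(0,\pi/2)$ such that $F(\psi)<\cot\phi$. Convexity of $\ell_S$ was the only reason to require $\psi\le\phi$. ∎

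### A.4 Proof of Theorem 3.2

We may assume $r\le(1-\beta)/200$, since otherwise the bound is trivial. With probability at least $1-2e^{-n/2}$, the $n$ singular values of $X$ lie in $[\sqrt m-2\sqrt n,\sqrt m+2\sqrt n]$ (Davidson and Szarek, 2001, Theorem II.13).

On this event, $H=X^\top X/m$ satisfies $\|H-P\|\le5\sqrt r$ and $\|H\|\le2$. Let $\bar p_t=Pe^t/\|Pe^t\|$. Then $\|p_t-\bar p_t\|\le\varrho:=10\sqrt r$, and $(1+b)\varrho^2\le1/2$. Using $c(c-\varrho)\ge(c^2-\varrho^2)/2$,

$$\langle\bar p_t,d_t\rangle\ge a_t\Big(1-\frac{\varrho^2}2\Big)+\sum_iw_{t,i}c_{t,i}(c_{t,i}-\varrho)\ge a_t\big(1-50(1+b)r\big)+\frac{q_t}2.$$

By (3), $\|d_t\|^2/(2\|Pe^t\|)\le\mu\lambda_t\le\mu(1+b)a_t\le a_t/4$. Hence (4) gives $\|Pe^{t+1}\|\le\|Pe^t\|-a_t/2$. So $A_t\le2\|P\theta^*\|\le2$ and $\lambda_t\le2\mu$, and Lemma A.1 applies.

Write $A=A_t$ and $Q=Q_t$. Summing over rounds, and arguing as for (12), gives

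$$\|Pe^t\|\le\|P\theta^*\|-A-\frac Q2+50(1+b)rA+C\mu,\qquad\|P^\perp e^t\|\ge\|P^\perp\theta^*\|-\sqrt{bAQ}.$$

Insert these into $\Phi(e^t)\le A+C\mathcal E$. Since $1-\sqrt{1-r}\le r$ and $\sqrt{1-r}\ge3/4$,

$$\tfrac38Q\le\sqrt{rbAQ}+51(1+b)rA+C\mathcal E\le\tfrac18Q+53(1+b)rA+C\mathcal E.$$

Thus $Q\le212(1+b)rA+C\mathcal E$. With $A\le2\sqrt r+C\mathcal E$, this yields $\sqrt{bAQ}\le30(1+b)r+C\sqrt{\mathcal E}$. Therefore $\|e^t\|\ge1-31(1+b)r-C\sqrt{\mathcal E}$. Squaring and using $1+b=1/(1-\beta)$ finishes the proof. ∎

### A.5 Proof of Proposition 3.3

Let $e=\theta^*-\theta$. Since $\langle e,He\rangle\ge0$, the positive part in the projection has no effect, and

$$\dot e=-(1-\beta)He-\beta\,\frac{\langle e,He\rangle}{\|e\|^2}\,e.$$

Let $f(t)=\exp(-(1-\beta)tH)\theta^*\ne0$, which is the target-only error at time $(1-\beta)t$. Then

$$\frac{d}{dt}\log\|f\|^b=-\beta\,\frac{\langle f,Hf\rangle}{\|f\|^2}.$$

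So $e=\|f\|^bf$ solves the equation with $e(0)=\theta^*$. The solution is unique because the vector field is smooth away from $0$. Hence $\|e\|=\|f\|^{1/(1-\beta)}$. ∎

### A.6 Proof of Theorem 4.1

In this proof, constants may depend on the problem instance but not on $t$. Write $\hat\ell_t=\hat\ell(\theta^t)$.

**Descent.** The function $\hat\ell$ is $1/4$-smooth, so (3) gives $\hat\ell_t-\hat\ell_{t+1}\ge\frac12\|\hat g_t\|(a_t+q_t)$. Consequently $\hat\ell_t$ decreases, and

$$\sum_t\|\hat g_t\|a_t<\infty,\qquad\sum_t\|d_t\|^2<\infty.\tag{13}$$

The second derivative of $x\mapsto\log(1+e^{-x})$ is at most its value, so $\nabla^2\hat\ell\preceq\hat\ell\,I$. By convexity, $\hat\ell\le\hat\ell_t$ on the segment from $\theta^t$ to $\theta^{t+1}$. Whenever $\hat\ell_t\le1$, (3) therefore gives the sharper estimate

$$\hat\ell_t-\hat\ell_{t+1}\ge\|\hat g_t\|\,a_t\,(1-\hat\ell_t).\tag{14}$$

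**Smoothed margin.** Let $f(x)=-\log(e^{nx}-1)$, which is convex and decreasing, and let $\Gamma=f\circ\hat\ell$. Expanding $\prod_j(1+e^{-\langle z_j,\theta\rangle})$ gives

$$e^{-\Gamma(\theta)}=\sum_{\emptyset\ne S\subseteq[n]}e^{-\langle z_S,\theta\rangle},\qquad z_S=\sum_{j\in S}z_j.$$

Thus $\Gamma(\theta)\le\min_j\langle z_j,\theta\rangle\le\gamma\|\theta\|$. Also $\nabla\Gamma$ is a convex combination of the $z_S$, and each satisfies $\langle z_S,\bar u\rangle\ge\gamma$. Hence $|f'(\hat\ell_t)|\,\|\hat g_t\|\ge\gamma$. Since $\hat\ell_t\le\hat\ell_0$, for some $c>0$,

$$\|\hat g_t\|\ge\gamma\,(1-e^{-n\hat\ell_t})/n\ge c\,\hat\ell_t.$$

By (13), both $\sum_ta_t\hat\ell_t$ and $\sum_t(1-\bar\beta_t)\hat\ell_t^2$ are finite. The second fact shows that $\sum_t(1-\bar\beta_t)=\infty$ forces $\hat\ell_t\to0$.

Now suppose $\hat\ell_t\to0$. Then $\Gamma(\theta^t)\to\infty$, and so $\|\theta^t\|\to\infty$. Convexity of $f$ and (14) give, for large $t$,

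$$\Gamma(\theta^{t+1})-\Gamma(\theta^t)\ge\gamma a_t(1-\hat\ell_t).\tag{15}$$

**Source steps point inward.** The sources are noisy and the unit sphere is compact, so

$$\kappa:=\min_i\min_{\|u\|=1}\mathbb E_i\big[(-\langle z,u\rangle)_+\big]>0.$$

It follows that $\ell_i(\theta)\ge\kappa\|\theta\|$. By convexity, $\langle g_i(\theta),\theta\rangle\ge\kappa\|\theta\|-\log2$. Since $\|g_i\|\le1$, we have $\langle s_{t,i},\theta^t\rangle\le-\frac\kappa2\|\theta^t\|$ for large $t$. By (4), for large $t$,

$$\|\theta^{t+1}\|\le\|\theta^t\|+a_t-\frac\kappa2\sum_iw_{t,i}c_{t,i}+\|d_t\|^2.\tag{16}$$

Multiply (16) by $\gamma$, subtract (15), and sum from a large round $t_0$. The error terms $\gamma\|d_t\|^2$ and $\gamma a_t\hat\ell_t$ are summable, so

$$\big(\gamma\|\theta^t\|-\Gamma(\theta^t)\big)+\frac{\gamma\kappa}2\sum_{u=t_0}^{t-1}\sum_iw_{u,i}c_{u,i}\le C.$$

Both terms on the left are nonnegative, so both are bounded.

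Boundedness of the second is the summability claim of the theorem. Boundedness of the first gives

$$\min_j\Big\langle z_j,\frac{\theta^t}{\|\theta^t\|}\Big\rangle\ge\gamma-\frac C{\|\theta^t\|}.$$

Every limit point of $\theta^t/\|\theta^t\|$ therefore has margin $\gamma$. The maximum-margin direction is unique, so $\theta^t/\|\theta^t\|\to\bar u$. ∎
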